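\documentclass{article}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Key agreement from nearby signals of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-theoretic protocols that compare private signals through a third party assume that the owners of the signals already share a secret. When the signals are close, one would like to derive that secret from the signals themselves. Their distribution is rarely known, however, and in Hamming space no one-message scheme is secure for all signals that are hard to guess approximately.

We show that two messages remove this obstacle. Suppose that two signals are within Euclidean distance $T$, and that they come within $R_A$ and $R_B$, respectively, of independent copies of themselves with probability at most $2^{-H}$. If $R_A^2+R_B^2>2T^2$, one polynomial-time protocol gives $\Omega(H)$ key bits against an unbounded listener, for every such distribution in every dimension. The constant depends only on the ratios of the radii, and is small. If the inequality fails, no protocol gives even one bit in high dimension. For the Hamming and Lee distances, any positive rate of fuzzy min-entropy in both signals suffices. With more rounds, it suffices even against an adversary who controls the channel. A small positive rate in only one signal does not suffice in Hamming space, with any number of rounds.
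\end{abstract}

\section{Introduction}
Two recordings of one voice, or two scans of one iris, are close to each other and far from those of other people. Jimenez and Raj \cite{JR} showed how a third party can measure such closeness from modular hashes, at a cost independent of the dimension. Their protocols begin with Alice sending Bob a secret, and their variant without a third party gives up information-theoretic privacy. We ask whether closeness alone can create the secret, with no third party, no computational assumption and no model of the signals.

To be precise, Alice holds $X$ and Bob holds $Y$, at distance at most $T$. They talk in public and must output a common key about which an unbounded adversary, Eve, knows almost nothing. Eve knows the distribution of $(X,Y)$. The designer of the protocol does not.

The one-message version of this task is a fuzzy extractor \cite{DORS}. Fuller, Reyzin and Smith \cite{FRS} proposed to measure a source by its {\em fuzzy min-entropy}, which expresses how hard it is to guess a nearby point. They proved that this quantity suffices if the distribution is known. They also proved that no single fuzzy extractor serves all Hamming sources of high fuzzy min-entropy, even if it may sometimes fail. Fuller and Peng \cite{FP} gave negative results for Euclidean sources. The known ways around these results are computational. They use digital lockers for structured sources \cite{CFPRS}, strong obfuscation \cite{BCKP}, or interactive public-key techniques \cite{fPAKE}.

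Interaction has also been studied without computational assumptions. Maurer's advantage distillation \cite{Maurer} can succeed where one message cannot, but its analysis assumes independent repetitions, as does the analysis of lattice hashing for Gaussian sources \cite{LLB}. Kanukurthi and Reyzin \cite{KR} treat general close secrets, but they reconcile the whole signal. For $N$-bit signals with $\tau N$ errors this costs about $h_2(\tau)N$ bits of entropy or more, where $h_2$ is the binary entropy function. That may exceed all the entropy there is.

In this paper we prove that two messages suffice for all distributions at once, provided only that the two signals are closer to each other than independent samples are. The assumption is a bound on the false match rate. We determine the exact range of radii for which this is possible in every dimension (Theorem 1 and Proposition 1). In the Hamming setting of \cite{FRS}, any positive rate of fuzzy min-entropy in both signals gives a key of linear length (Theorem 2). Neither the second message nor the assumption on the second signal can be dropped (Theorem 3). The authenticated channel can be dropped, at the price of more rounds (Theorem 4).

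The protocol has familiar parts: the modular hash, deliberately added noise as in \cite{KGR}, and Maurer's repetition code. Our contribution is the proof that together they are secure for an arbitrary source. It rests on the property emphasized in \cite{BR,JR}, that hashes of distant vectors are almost uncorrelated. We apply this property to two independent samples from Eve's posterior distribution.

Section 2 gives the definitions and the main theorem, and Section 3 the protocol. Section 4 treats the Lee and Hamming distances. We conclude in Section 5, and all proofs are in Section 6.

\section{Secret Keys through Modular Hashes}

\subsection{Sources and Keys}
A {\em source} is a random pair $(X,Y)$. Alice receives $X$ and Bob receives $Y$. They use independent private coins and exchange messages, which form the transcript $\Pi$. Until Section 4.3, Eve only listens.

\head{Definition:} A protocol with outputs $K_A,K_B\in\{0,1\}^\ell$ is an {\em $(\ell,\epsilon)$ key agreement} for a class of sources if, for every source in the class,
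\begin{enumerate}
\item $\PP(K_A\ne K_B)\le\epsilon$, and
\item $(\Pi,K_A)$ is within total variation distance $\epsilon$ of $(\Pi,K)$, where $K$ is uniform and independent of $\Pi$.
\end{enumerate}
Prior knowledge held by Eve is modeled by conditioning the source on it.

\head{Definition:} A random vector $X\in\mathbb R^N$ is {\em $(R,H)$-spread} if an independent copy $X'$ satisfies
$$\PP(\|X-X'\|<R)\le 2^{-H}.$$
In biometric terms, the false match rate at threshold $R$ is at most $2^{-H}$. For $R=0$ the condition is empty.

\subsection{Modular Hashing}
We use the hash $Q_{2,A,U}({\bf x})=\lfloor A{\bf x}+U\rfloor \pmod 2$. The $M\times N$ matrix $A$ has entries $\mathcal N(0,\delta^{-2})$, the vector $U$ has entries uniform on $[0,2]$, and all entries are independent. Let $\omega$ stand for a row of $A$ together with its entry of $U$. Let $f_\omega({\bf x})\in\{\pm1\}$ be the corresponding hash bit, written as a sign.

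Put $s=\pi^2/(2\delta^2)$. For modulus 2, Theorem 2 of \cite{JR} states that
$$\E\,[f_\omega({\bf x})f_\omega({\bf y})]=\frac8{\pi^2}\sum_{j\ge1}\frac{e^{-(2j-1)^2s\|{\bf x}-{\bf y}\|^2}}{(2j-1)^2}.$$
All we need from it is
\begin{equation}\label{ker}
\frac8{\pi^2}\,e^{-s\|{\bf x}-{\bf y}\|^2}\le \E\,[f_\omega({\bf x})f_\omega({\bf y})]\le e^{-s\|{\bf x}-{\bf y}\|^2}.
\end{equation}

\subsection{When a Key Exists}
Fix $T>0$ and $R_A,R_B\ge0$. Let $\mathcal S(N,H)$ be the class of all sources in $\mathbb R^N$ such that $\|X-Y\|\le T$ almost surely, $X$ is $(R_A,H)$-spread and $Y$ is $(R_B,H)$-spread. The error $Y-X$ may depend on $X$ in any way.

\head{Theorem 1.} Suppose that
$$R_A^2+R_B^2>2T^2.$$
There is $\gamma>0$, depending only on $R_A/T$ and $R_B/T$, such that for all $N$ and all $H\ge1/\gamma$ the class $\mathcal S(N,H)$ has a two-message $(\ell,2^{-\gamma H})$ key agreement with $\ell\ge\gamma H$. It uses $\mathrm{poly}(N,H)$ arithmetic operations. Apart from the public hash parameters, it communicates $O(H)$ bits.

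\medskip
The condition on the radii cannot be relaxed.

\head{Proposition 1.} If $R_A^2+R_B^2\le2T^2$, then for every $H$ and all large $N$ the class $\mathcal S(N,H)$ has no $(1,1/10)$ key agreement, with any number of messages. If the inequality is strict, this holds from dimension $O(H+1)$ on.

\medskip
The reason is that the class then contains a pair of independent signals. So as soon as the radii exclude independence in every dimension, one protocol extracts a key from every source in the class.

\section{Protocol to Agree on a Key}
Fix a family of binary linear codes of rate at least $3/4$ that correct a constant fraction $e_0>0$ of errors in polynomial time \cite{Justesen}. Write $\mathrm{syn}$ for the syndrome map, and identify signs with bits.

Let $\Delta=(R_A^2+R_B^2)/2-T^2>0$. Choose $s$, and hence $\delta$, so that
$$\frac{8}{100\pi^2}\,e^{s\Delta}=\ln\frac2{e_0}.$$
Then set
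$$L=\big\lceil e^{s(R_A^2+R_B^2)}\big\rceil,\quad \xi=\frac1{100L},\quad
\theta_A=\sqrt{\xi e^{sR_A^2}},\quad \theta_B=\sqrt{\xi e^{sR_B^2}}.$$
These four numbers depend only on the ratios of the radii, and
\begin{equation}\label{theta}
\theta_A,\theta_B\le\tfrac12,\qquad \theta_A^2\theta_B^2\le\xi .
\end{equation}
Let $m$ be the largest multiple of 4 for which $M=mL2^L$ is at most $H/10$.

\head{Input}: Alice has ${\bf x}$ and Bob has ${\bf y}$, with $\|{\bf x}-{\bf y}\|\le T$.

\noindent\textbf{Output}: A common key of $\ell=m/4$ bits.

\noindent\textbf{Protocol}:
\begin{enumerate}[leftmargin=15pt]
\item Bob draws $(A,U)$ and computes the $M$ hash signs of ${\bf y}$. He flips each one independently with probability $(1-\theta_B)/2$, and cuts the result into blocks ${\bf v}_i\in\{\pm1\}^L$.
\item For each block Bob draws a uniform sign $b_i$. He sends $(A,U)$ and all the words ${\bf p}_i=b_i{\bf v}_i$.
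\item Alice forms blocks ${\bf u}_i$ from ${\bf x}$ in the same way, using $\theta_A$. Block $i$ {\em matches} if ${\bf p}_i=a_i{\bf u}_i$ for a sign $a_i$. Let $I$ index the first $m$ matching blocks, and let ${\bf a}=(a_i)_{i\in I}$. If there are fewer than $m$, she says so and both output fresh random keys.
\item Alice draws a universal hash function $\Phi$ from $m$ bits to $\ell$ bits. She sends $(I,\mathrm{syn}({\bf a}),\Phi)$ and outputs $\Phi({\bf a})$.
\item Bob corrects $(b_i)_{i\in I}$ using the syndrome, and applies $\Phi$.
\end{enumerate}

Theorem 1 follows from the next two statements, since $m=\Theta(H)$.

\head{Proposition 2.} For every fixed pair with $\|{\bf x}-{\bf y}\|\le T$, the keys differ with probability at most $e^{-m/4}+e^{-e_0^2m/2}$.

\head{Proposition 3.} For every source in $\mathcal S(N,H)$, the pair $(\Pi,K_A)$ is within distance $2^{-m/6}$ of $(\Pi,K)$.

\medskip
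The hash makes the correlation between Alice's and Bob's bits much larger than the correlation between either party and an independent copy. The block length is chosen so that the first correlation becomes visible while the second does not. The noise is there because announcing a match also tells Eve something about the products $f_\omega({\bf x})f_\omega({\bf y})$, over which we have no control. That effect has order $\theta_A^2\theta_B^2$, while the useful correlation has order $\theta_A\theta_B$.

The proofs use only that the correlations in (\ref{ker}) are nonnegative, large for near pairs and small for far pairs. They therefore apply to any distance with a locality-sensitive hash whose collision probability is at least $p_1$ for near pairs and at most $p_2<p_1$ for far pairs, if each signal is far from an independent copy except with probability $2^{-H}$. One concatenates a constant number of hashes and maps the results to pairwise independent uniform signs.

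The transcript does reveal something about the signals, but the amount is bounded independently of $N$. Whatever a dishonest Bob sends, the probability of Alice's reply changes by a factor of at most $3^M$ when ${\bf x}$ changes.

\section{Protocols for the Lee and Hamming Distances}
Let $k$ be even. For ${\bf x},{\bf y}\in\mathbb Z_k^N$, the Lee distance is
$$d({\bf x},{\bf y})=\sum_i\min(|x_i-y_i|,\,k-|x_i-y_i|).$$
The case $k=2$ is the Hamming distance.

\head{Definition} \cite{FRS}\textbf{:} The {\em fuzzy min-entropy} of $X$ at radius $t$ is
$$\mathrm H_t(X)=-\log_2\max_{\bf z}\PP(d(X,{\bf z})\le t).$$

For $1\le t\le kN/2$, let $\mathcal L(N,t,h)$ be the class of all sources in $\mathbb Z_k^N$ with $d(X,Y)\le t$ almost surely, $\mathrm H_t(X)\ge hN$ and $\mathrm H_t(Y)\ge hN$. If the two readings have the same distribution, the two entropy conditions coincide.

\subsection{No Gap between the Radii}
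Here the entropy is measured at the same radius that the protocol must tolerate.

\head{Theorem 2.} For every even $k$ and every $h>0$ there is $\gamma>0$ such that, for all large $N$ and all $t$, the class $\mathcal L(N,t,h)$ has a two-message, polynomial-time $(\ell,2^{-\gamma N})$ key agreement with $\ell\ge\gamma N$.

\medskip
In particular, $h$ may be far below the cost $h_2(t/N)$ of reconciling two binary signals.

\subsection{What Cannot Be Dropped}

\head{Theorem 3.} Let $k=2$, $0<\tau<1/2$ and $t=\tau N$. There is $h>0$ such that, for all large $N$:
\begin{enumerate}
\item[(a)] $\mathcal L(N,t,h)$ has no one-message $(1,1/10)$ key agreement.
\item[(b)] The class of sources with $d(X,Y)\le t$ and $\mathrm H_t(X)\ge hN$ has no $(1,1/10)$ key agreement, with any number of messages.
\end{enumerate}

Part (a) is essentially known \cite{HR,FRS}. We include it to check that the example has entropy on both sides. Part (b) extends the impossibility from fuzzy extractors to all interactive protocols. Its proof replaces Eve by a less informed adversary, a method of Gohari and Anantharam \cite{GA}. The example is an instance of bound information. We recall a recent construction of bound information by Pauwels, Gisin and Renner that rests on the same comparison of adversaries. We have not been able to check that reference, and we claim no priority for the phenomenon.

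\subsection{No Authenticated Channel}
Now let Eve alter, delay, drop and insert messages during one execution. Each party either accepts a key or aborts, and Eve sees which. In this setting some fuzzy min-entropy is needed in both signals, since anyone who guesses a point within $t$ of one signal can run the other party's program. Any positive rate turns out to be enough.

\head{Theorem 4.} For every even $k$ and every $h>0$ there is $\gamma>0$ such that, for all large $N$ and all $t$, a polynomial-time protocol with $O(\sqrt N)$ messages and keys of at least $\gamma N$ bits has the following properties. Let $\epsilon=2^{-\gamma\sqrt N/\log N}$. For every source in $\mathcal L(N,t,h)$:
\begin{enumerate}
\item If Eve only listens, both parties accept except with probability $\epsilon$.
\item Whatever Eve does, the execution can be coupled with a uniform key $K$, independent of her view, so that except with probability $\epsilon$ every party that accepts outputs $K$.
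\end{enumerate}

We adapt the challenge-and-response authentication of Renner and Wolf \cite{RW,KR} to approximate answers. Let $\lambda=\lceil\sqrt N/\log N\rceil$, and let $\eta=\eta(k,h)$ be the constant of Lemma 1 in the Appendix.

To {\em test} the other party, a verifier sends $\lambda$ independent uniform positions and waits for the other party's symbols there. The verifier aborts unless their mean Lee distance from its own symbols is at most $t/N+\eta/4$. All messages have prescribed lengths.

\head{Protocol}:
\begin{enumerate}[leftmargin=15pt]
\item The parties run the protocol of Theorem 2 with $h/2$ in place of $h$. Let $\Pi_A$ and $\Pi_B$ be the transcripts that they see, read as polynomials over $GF(2^\lambda)$.
\item In round $j=1,\dots,4\lambda$, Alice tests Bob $g_j\in\{2,4\}$ times in succession and then hands over to Bob, who tests her twice. She chooses the $g_j$ once her first two tests have passed. To do so she draws a uniform $r\in GF(2^\lambda)$ and encodes each of the $2\lambda$ bits of $(r,\Pi_A(r))$ as $(2,4)$ or $(4,2)$.
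\item Bob counts his answers $g'_j$ in round $j$. He aborts rather than take any step after which the counts could not form such an encoding. At the end he decodes a pair $(r',e')$, and accepts his key from step 1 if $e'=\Pi_B(r')$.
\item Alice tests Bob twice more, and he answers only if he has accepted. If both tests pass, she accepts her key from step 1.
\end{enumerate}

\section{Conclusions}
Two parties with nearby signals can agree on an unconditionally secret key without knowing how the signals are distributed. In Euclidean space of unrestricted dimension this is possible exactly when $R_A^2+R_B^2>2T^2$. For the Lee and Hamming distances a positive rate of fuzzy min-entropy on both sides is enough, even over a hostile channel.

These are feasibility results. Our key rate is a constant, but it is far too small for practice, and it decays doubly exponentially in $T^2/\Delta$ near the boundary. Several questions remain. What is the best rate? How much fuzzy min-entropy below $\Omega(N)$ does Theorem 2 need? Can Theorem 4 be achieved with a constant number of messages?

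\section{Appendix - Proofs}
We write $\Ent$ for Shannon entropy. For a one-bit key agreement with error $\epsilon\le1/2$, Fano's inequality and the bound $h_2(q)\ge2\min(q,1-q)$ give
\begin{equation}\label{fano}
\Ent(K_A\mid K_B)\le h_2(\epsilon),\qquad \Ent(K_A\mid\Pi)\ge1-2\epsilon .
\end{equation}
For $\epsilon=1/10$ the first bound is below $0.47$ and the second equals $0.8$. We also use the rectangle property of protocols: if the inputs are independent, then the outputs are independent given $\Pi$.

\head{Proposition 1.} If $R_A^2+R_B^2\le2T^2$, no key can be agreed for $\mathcal S(N,H)$ in high dimension.

\head{Proof}

Take two disjoint sets of $\lceil2^H\rceil$ standard basis vectors. Let $X$ be $R_A/\sqrt2$ times a uniform element of the first. Independently, let $Y$ be $R_B/\sqrt2$ times a uniform element of the second. This source is in $\mathcal S(N,H)$. By the rectangle property,
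$$\Ent(K_A\mid\Pi)=\Ent(K_A\mid\Pi,K_B)\le\Ent(K_A\mid K_B),$$
which contradicts (\ref{fano}).

If the inequality is strict, take $X$ and $Y$ uniform on spheres of radii slightly above $R_A/\sqrt2$ and $R_B/\sqrt2$, in orthogonal subspaces of dimension $\lfloor N/2\rfloor$. By concentration on the sphere they are spread with $H=\Omega(N)$. \hfill$\square$

\head{Proposition 2.} The keys differ with probability at most $e^{-m/4}+e^{-e_0^2m/2}$.

\head{Proof}

Fix $w=({\bf x},{\bf y})$. Define functions of $\omega$ by
$$\alpha(\omega)=\theta_Af_\omega({\bf x}),\qquad\beta(\omega)=\theta_Bf_\omega({\bf y}).$$
These are the conditional means of the noisy signs. Let $\langle\cdot,\cdot\rangle$ be the inner product under the law of $\omega$, and let $\mu=\langle\alpha,\beta\rangle$. By (\ref{ker}), (\ref{theta}) and the choice of $s$,
$$\mu\le\tfrac14,\qquad L\mu\ge\frac8{\pi^2}L\xi e^{s\Delta}=\ln\frac2{e_0}.$$

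Given $w$, the blocks are independent and identically distributed. Consider one of them. Let $\mathsf P$ be the reference law under which $\omega_1,\dots,\omega_L$ have their true distribution and the word ${\bf p}$ and the sign $a$ are uniform, all independently.

The block matches with word ${\bf p}$ and sign $a$ exactly when ${\bf u}=a{\bf p}$ and, for some $\sigma=\pm1$, we have $b=\sigma a$ and ${\bf v}=\sigma{\bf u}$. On the event of a match, the density of $(\omega_1,\dots,\omega_L,{\bf p},a)$ with respect to $\mathsf P$ is therefore $2^{-L}g_w$, where
\begin{equation}\label{g}
g_w=\sum_{\sigma=\pm1}\ \prod_{j=1}^L\big(1+u_j\alpha(\omega_j)\big)\big(1+\sigma u_j\beta(\omega_j)\big),\qquad u_j=ap_j .
\end{equation}
Under $\mathsf P$ the $u_j$ are independent uniform signs, so
$$C_w:=\int g_w\,d\mathsf P=(1+\mu)^L+(1-\mu)^L\ge2 .$$

Each of the $m2^L$ blocks thus matches with probability at least $2^{1-L}$. By the Chernoff bound, fewer than $m$ match with probability at most $e^{-m/4}$.

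The term $\sigma=-1$ corresponds to $a\ne b$. Given a match, this event has probability $(1-\mu)^L/C_w\le e^{-L\mu}\le e_0/2$. By Hoeffding's inequality, more than $e_0m$ of the kept signs differ with probability at most $e^{-e_0^2m/2}$. Otherwise Bob recovers ${\bf a}$. \hfill$\square$

\head{Proposition 3.} The pair $(\Pi,K_A)$ is within distance $2^{-m/6}$ of $(\Pi,K)$.

\head{Proof}

Now $w=(X,Y)$ is random. Let $D$ record which blocks match, together with the hash parameters and the words of all blocks outside $I$. We prove the bound conditionally on $D$. If there are fewer than $m$ matches, the key is uniform by construction, so assume there are at least $m$.

{\em The posterior is still spread.} Given $w$ and $(A,U)$, each of the $2M$ noisy signs takes each value with probability between $1/4$ and $3/4$. Hence the laws of $D$ under any two values of $w$ are within a factor $9^M$ of each other. The conditional law $\nu$ of $w$ given $D$ then has density at most $9^M$ with respect to the source.

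Let $w,w'$ be independent samples from $\nu$, and use primes for the quantities attached to $w'$. Except with probability $81^M2^{-H}$ we have $\|{\bf x}-{\bf x}'\|\ge R_A$, and then $\langle\alpha,\alpha'\rangle\le\xi$ by (\ref{ker}). In all cases $\langle\alpha,\alpha'\rangle\le1/4$. Put $\kappa=8mL$. Since $mL\le M\le H/10$ and $81e^2<2^{10}$,
\begin{equation}\label{mgf}
\E\,e^{\kappa\langle\alpha,\alpha'\rangle}\le e^{\kappa\xi}+81^M2^{-H}e^{2mL}\le2e^{\kappa\xi}.
\end{equation}
The same bound holds for $\langle\beta,\beta'\rangle$. It also holds for the cross terms, because
$$\E\,e^{\kappa\langle\alpha,\beta'\rangle}=\sum_{n\ge0}\frac{\kappa^n}{n!}\big\langle\E_\nu\alpha^{\otimes n},\E_\nu\beta^{\otimes n}\big\rangle
\le\tfrac12\E\,e^{\kappa\langle\alpha,\alpha'\rangle}+\tfrac12\E\,e^{\kappa\langle\beta,\beta'\rangle}.$$
Let $\Gamma=\langle\alpha+\beta,\alpha'+\beta'\rangle$. H\"older's inequality, applied to its four terms, gives
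\begin{equation}\label{Gamma}
\E\,e^{2mL\Gamma}\le2e^{8mL\xi}.
\end{equation}

{\em One block.} By (\ref{g}), $\int g_wg_{w'}\,d\mathsf P=\sum_{\sigma,\sigma'}B_{\sigma\sigma'}^L$, where
\begin{align*}
B_{\sigma\sigma'}&=\E_{\omega,u}\big[(1+u\alpha)(1+\sigma u\beta)(1+u\alpha')(1+\sigma'u\beta')\big]\\
&=(1+\sigma\mu)(1+\sigma'\mu')+\sigma\sigma'\,\mathrm{Cov}_\omega(\alpha\beta,\alpha'\beta')
+\langle\alpha+\sigma\beta,\alpha'+\sigma'\beta'\rangle .
\end{align*}
The covariance is at most $\theta_A^2\theta_B^2\le\xi$ in absolute value. The last term is at most $\Gamma$, because the four inner products are nonnegative by (\ref{ker}). The first term is at least $9/16$. Therefore
$$0\le B_{\sigma\sigma'}\le(1+\sigma\mu)(1+\sigma'\mu')\,e^{2(\xi+\Gamma)}.$$
Raising to the power $L$ and summing, we obtain
\begin{equation}\label{block}
\int g_wg_{w'}\,d\mathsf P\le C_wC_{w'}\,e^{2L(\xi+\Gamma)}.
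\end{equation}

{\em All blocks.} Given $w$ and $D$, the $m$ kept blocks are independent, each with density $g_w/C_w$. Given $D$ alone, their joint density with respect to $\mathsf P^m$ is $G=\E_\nu(g_w/C_w)^{\otimes m}$. By (\ref{block}) and (\ref{Gamma}),
$$\int G^2\,d\mathsf P^m\le\E\,e^{2mL(\xi+\Gamma)}\le2e^{10mL\xi}=2e^{m/10}\le2^{1+m/6}.$$

{\em Extraction.} We use the leftover hash lemma \cite{HILL} in this form: for a nonnegative vector $q$ indexed by $\{\pm1\}^m$, the image of $q$ under $\Phi$ is at expected $\ell_1$ distance at most $2^{\ell/2}\|q\|_2$ from the constant vector of the same mass.

Let $e$ denote the hash parameters and words of the kept blocks. For each $e$ and each of the at most $2^{m/4}$ syndromes, apply the lemma to the vector $q({\bf a})=2^{-m}G(e,{\bf a})$ restricted to that syndrome. Sum over the syndromes and integrate over $e$, using the Cauchy--Schwarz inequality both times. The total variation distance of the key from uniform, jointly with $(e,\mathrm{syn}({\bf a}),\Phi)$, is at most
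$$\frac12\Big(2^{\ell+m/4-m}\int G^2\,d\mathsf P^m\Big)^{1/2}\le2^{-m/6}.$$
The transcript is a function of $(D,e,\mathrm{syn}({\bf a}),\Phi)$, so the result follows. \hfill$\square$

\head{Lemma 1.} For every $k$ and $h>0$ there is $\eta>0$ such that, for large $N$ and all $t$, the bound $\mathrm H_t(X)\ge hN$ implies $\mathrm H_{t+\eta N}(X)\ge hN/2$.

\head{Proof}

Let $n=\lceil\eta N\rceil$ and suppose that $d({\bf x},{\bf z})\le t+\eta N$. Copy ${\bf x}$ into ${\bf z}$ in $n$ of the positions where they differ, or in all of them if there are fewer. The result is within $t$ of ${\bf x}$. So a ball of radius $t+\eta N$ is covered by $\binom Nnk^n$ balls of radius $t$. For small $\eta$ and large $N$ this number is at most $2^{hN/2}$. \hfill$\square$

\head{Theorem 2.} The class $\mathcal L(N,t,h)$ has a two-message key agreement with linear key length and exponentially small error.

\head{Proof}

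Section 4.1 of \cite{JR} gives a coding $c:\mathbb Z_k^N\to\{0,1\}^{kN/2}$ that turns Lee distance into Hamming distance. Thus $\|c({\bf x})-c({\bf y})\|^2=d({\bf x},{\bf y})$. Put
$$T^2=t,\qquad R_A^2=R_B^2=(1+\eta/k)\,t\le t+\eta N .$$
By Lemma 1, $c(X)$ and $c(Y)$ are $(R_A,hN/2)$-spread. Theorem 1 applies, with ratios that depend only on $k$ and $h$.

The inputs are bounded and $U$ is uniform. Rounding all real parameters to $O(N)$ bits therefore changes the noisy signs with probability $2^{-\Omega(N)}$, and makes the protocol finite. \hfill$\square$

\head{Lemma 2} (less noisy channels \cite{KM})\textbf{.} Let two channels on finite alphabets map an input $S$ to $Z$ and to $Z'$. Suppose that $\Ent(Z)-\Ent(Z')$ is concave in the law of $S$. Let $(K,O,S^N)$ have any joint law, with $K$ finite, and apply both channels to each $S_i$ with fresh randomness. Then
$$\Ent(K\mid O,Z^N)\le\Ent(K\mid O,Z'^N).$$

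\head{Proof}

Condition on $O_i=(O,Z_{<i},Z'_{>i})$. Concavity, applied to the laws of $S_i$ given the values of $K$, shows that $I(K;Z_i\mid O_i)\ge I(K;Z'_i\mid O_i)$. So replacing $Z'_i$ by $Z_i$ does not increase the conditional entropy of $K$. Do this for $i=1,\dots,N$. \hfill$\square$

\head{Theorem 3.} For some $h>0$, no key can be agreed (a) with one message, or (b) when only $X$ is assumed to have fuzzy min-entropy.

\head{Proof}

We write bits as signs. In this proof $X,Y$ are single coordinates and the signals are $X^N,Y^N$. Let $X$ be uniform and $Y=XE$, where $E$ is independent of $X$ and $\PP(E=-1)=p<\tau$. In each part we define a variable $Z$ such that the best guess of $X$ from $Z$ fails with probability greater than $\tau$. We then take $N$ independent copies of $(X,Y,Z)$.

Given $Z^N=z$, the distance from $X^N$ to any fixed point is a sum of independent indicators. For all $z$ outside a set of probability $o(1)$, its mean exceeds $\tau N$ by $\Omega(N)$ for every such point, and $d(X^N,Y^N)\le t$ holds with probability $1-o(1)$. Condition on this last event as well. By Hoeffding's inequality we get a source with $\mathrm H_t(X^N)\ge hN$, for a constant $h>0$. The same argument applies to $Y^N$ whenever the best guess of $Y$ fails with probability greater than $\tau$.

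A $(1,1/10)$ key agreement for these sources would, after averaging over $z$, satisfy
\begin{equation}\label{contra}
\Ent(K_A\mid K_B)\le0.47+o(1),\qquad\Ent(K_A\mid\Pi,Z^N)\ge0.8-o(1).
\end{equation}

{\em Part (a).} Let $Z$ be $X$, erased with probability $4p(1-p)$. The best guesses of $X$ and of $Y$ fail with probability at least $2p(1-p)$. This exceeds $\tau$ when $p$ is close to $\tau$.

For an input with $\PP(X=1)=q$, put $q'=p+(1-2p)q$. Up to a constant, $\Ent(Z)-\Ent(Y)=(1-2p)^2h_2(q)-h_2(q')$. This is concave because $q'(1-q')\ge q(1-q)$. If only Alice speaks, then $(K_A,\Pi)$ depends only on $X^N$ and her coins. Lemma 2 gives
$$\Ent(K_A\mid\Pi,Z^N)\le\Ent(K_A\mid\Pi,Y^N)\le\Ent(K_A\mid K_B),$$
contradicting (\ref{contra}). If only Bob speaks, exchange the roles. His key is within $2/10$ of uniform, so $0.8$ becomes $0.6$ and the contradiction remains.

{\em Part (b).} Let $\Lambda=\tau^{-2}$, and let $\zeta>0$ be small. Pass $E$ through two channels, with outputs $F\in\{0,1\}$ and $V\in\{\pm1\}$:
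\begin{align*}
\PP(F=1\mid E=-1)&=1,&\PP(F=1\mid E=1)&=p/(1-p),\\
\PP(V=-1\mid E=-1)&=\Lambda\zeta,&\PP(V=-1\mid E=1)&=\zeta .
\end{align*}
Consider the entropies, in nats, as functions of the input probability. The second derivative of $\Ent(F)$ is at most $-4\big(\frac{1-2p}{1-p}\big)^2$. If $\Lambda\zeta\le1/2$, that of $\Ent(V)$ is at least $-2\Lambda^2\zeta$. Moreover, when $\PP(E=-1)=p$,
$$\E[V]\,\E[EV]-\E[E]=4\zeta\big(p^2\Lambda-(1-p)^2\big)+O(\zeta^2).$$
So we can fix $\zeta$ such that, for all $p$ in a neighborhood of $\tau$, the function $\Ent(F)-\Ent(V)$ is concave and $\E[V]\,\E[EV]>\E[E]>0$.

Let $W$ be an independent sign with
$$\E[W]=\sqrt{\frac{\E[E]}{\E[V]\,\E[EV]}}\in(0,1).$$
Define
$$Z=(YW,F),\qquad J=YWV .$$
The event $F=1$ has probability $2p$, and on it $X$ is uniform given $Z$. On $F=0$ we have $X=Y$. Hence the best guess of $X$ fails with probability $p+(1-2p)\PP(W=-1)$. This is continuous in $p$ and exceeds $\tau$ at $p=\tau$. Fix $p<\tau$ for which it still does.

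The sign $J$ is uniform and independent of $(E,V,W)$. The signs $XJ=EWV$ and $YJ=WV$ are uncorrelated by the choice of $W$, and so they are independent. Therefore $X$ and $Y$ are independent given $J$.

Apply Lemma 2 with input $E^N$ and $O=(\Pi,(YW)^N)$, and then the rectangle property. For any protocol,
\begin{align*}
\Ent(K_A\mid\Pi,Z^N)&\le\Ent(K_A\mid\Pi,(YW)^N,V^N)\le\Ent(K_A\mid\Pi,J^N)\\
&=\Ent(K_A\mid\Pi,J^N,K_B)\le\Ent(K_A\mid K_B).
\end{align*}
This contradicts (\ref{contra}). \hfill$\square$

\head{Lemma 3.} Suppose that the verifier's signal has a law $\nu$ giving mass at most $2^{-\lambda}$ to every ball of radius $t+\eta N$. An answer that depends only on the challenge passes the test with probability $2^{-\Omega(\lambda)}$. The constant depends only on $k$ and $\eta$.

\head{Proof}

Let $p$ be the probability of passing. Put $n_0=\lceil4k^4/\eta^2\rceil$, and let $n$ be a much larger constant. Draw ${\bf x}_1,\dots,{\bf x}_n$ independently from $\nu$ and use one challenge for all of them. By Jensen's inequality, the answer passes for all of them with probability at least $p^n$.

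For each position $i$ define
$$\psi_i=\min_{a\in\mathbb Z_k}\frac1n\sum_{l=1}^nd(x_{l,i},a).$$
If the answer passes for all $n$ signals, the mean of $\psi_i$ over the challenge is at most $t/N+\eta/4$. By Hoeffding's inequality, this happens together with $\sum_i\psi_i>t+\eta N/2$ with probability at most $e^{-\lambda\eta^2/(2k^2)}$.

Suppose instead that $\sum_i\psi_i\le t+\eta N/2$. For a list $S$ of $n_0$ indices, let ${\bf z}_S$ minimize $\sum_{l\in S}d({\bf x}_l,{\bf z})$, with ties broken by a fixed rule. Choose $S$ at random with replacement. In each position, each of the $k$ sample averages has standard deviation at most $k/(4\sqrt{n_0})$. Hence
$$\E_S\,\frac1n\sum_ld({\bf x}_l,{\bf z}_S)\le\sum_i\psi_i+\frac{Nk^2}{2\sqrt{n_0}}\le t+\tfrac34\eta N .$$
So there are $S$ and $l\notin S$ with
$$d({\bf x}_l,{\bf z}_S)\le\frac n{n-n_0}\big(t+\tfrac34\eta N\big)\le t+\eta N,$$
where the last step holds for large $n$ because $t\le kN/2$. For fixed $S$ and $l\notin S$, the vectors ${\bf x}_l$ and ${\bf z}_S$ are independent. A union bound gives
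$$p^n\le e^{-\lambda\eta^2/(2k^2)}+n^{n_0+1}2^{-\lambda}.$$
\hfill$\square$

\head{Theorem 4.} The protocol of Section 4.3 is secure for $\mathcal L(N,t,h)$ when Eve controls the channel, with error $2^{-\Omega(\lambda)}$.

\head{Proof}

If Eve only listens, Hoeffding's inequality shows that all $O(\lambda)$ tests pass except with probability $2^{-\Omega(\lambda)}$. This proves the first property. For the second we may assume that Eve is deterministic.

{\em Eve cannot pass a test alone.} Call a party's message in step 1, and each of its answers, a {\em disclosure}. Let $\mathcal G$ be the event that, in every test that passes, the other party makes a disclosure between the challenge and the verdict.

Fix one test. Fix all coins except its challenge and the noise of step 1. Everything that precedes the challenge is then determined by the noisy signs, answers and verdicts produced so far. Step 1 uses $H=hN/4$, so $2M\le hN/20$. These data therefore take at most $2^{2M+O(\lambda^2)}\le2^{hN/8}$ values. Except with probability $2^{-hN/8}$, conditioning on them multiplies the probabilities of the source by at most $2^{hN/4}$. By Lemma 1, the conditional law of the verifier's signal then satisfies the hypothesis of Lemma 3.

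The other party can issue at most four verdicts without making a disclosure. So if it makes none during the test, the delivered answer is given by one of at most 16 functions of the challenge. Lemma 3 and a union bound over the tests give $\PP(\mathcal G^c)\le2^{-\Omega(\lambda)}$.

{\em Acceptance forces equal transcripts.} Assume $\mathcal G$. The tests run by one party occupy disjoint time intervals.

Suppose that Bob accepts. Then $8\lambda$ of his tests have passed, while Alice makes at most $8\lambda+1$ disclosures. A disclosure during his test number $2j$ must therefore be her disclosure number $2j$ or $2j+1$. These are her two answers in round $j$. Let $t_j$ be the time of this disclosure, and let $t_0$ be the start.

Between $t_{j-1}$ and $t_j$, all $g_j$ of Alice's tests of round $j$ take place and pass. In the same interval Bob gives exactly $g'_j$ answers, so he makes at most $g'_j+1$ disclosures. Since $g_j$ and $g'_j$ are even, $g'_j\ge g_j$. Both sequences sum to $12\lambda$, so they are equal. Hence $\Pi_A(r)=\Pi_B(r)$.

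When Alice drew $r$, two of her tests had passed. Bob had thus answered at least once, and $\Pi_B$ was already fixed. If $\Pi_A\ne\Pi_B$, the two polynomials agree at $r$ with probability at most $\mathrm{poly}(N)2^{-\lambda}$.

If Alice accepts, then $12\lambda+2$ of her tests have passed. Bob has then given at least $12\lambda+1$ answers, which he does only after accepting.

Let $\mathcal M$ be the event that both parties finish step 1 with the same transcript. We have shown that someone accepts outside $\mathcal M$ with probability $2^{-\Omega(\lambda)}$.

{\em The key survives the tests.} Let $\rho$ record all that the two parties draw, send, receive and decide in steps 2 to 4, excluding the keys. It takes $2^{O(\lambda^2\log N)}=2^{o(N)}$ values. On $\mathcal M$, Eve's view is a function of $(\Pi,\rho)$. Let $\mathcal E_\rho$ be the set of input pairs consistent with the answers and verdicts in $\rho$.

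For an input pair $w$, the probability of $\mathcal M$ with given values $(\Pi,\rho,K_A,K_B)$ factors as
$$P_w(\Pi,K_A,K_B)\cdot{\bf 1}[w\in\mathcal E_\rho]\cdot\chi(\Pi,\rho).$$
Here $P_w$ is the law of step 1 without interference. The factor $\chi\in[0,1]$ accounts for the later coins, the checks that do not involve the signals, and consistency with Eve's strategy. It depends neither on $w$ nor on the keys.

Fix $\rho$. If $\PP(\mathcal E_\rho)<2^{-hN/2}$, this value of $\rho$ carries at most that much mass. Otherwise the source conditioned on $\mathcal E_\rho$ lies in $\mathcal L(N,t,h/2)$. By Theorem 2, $(\Pi,K_A,K_B)$ is then within $2^{-\Omega(N)}$ of $(\Pi,K,K)$, and multiplying by $\chi$ cannot increase the $\ell_1$ distance.

Summing over $\rho$, the joint law of the view and the two keys on $\mathcal M$ is within $2^{o(N)}2^{-\Omega(N)}$ of the law in which both keys equal an independent uniform $K$. The event $\mathcal M$ is determined by the view, and outside it we let $K$ be a fresh uniform key. This gives the required coupling. \hfill$\square$

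\begin{thebibliography}{99}
\bibitem{JR} A. Jimenez and B. Raj, ``Privacy Preserving Distance Computation using Somewhat-trusted Third Parties.'' arXiv:1609.05178, 2016.

\bibitem{DORS} Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, ``Fuzzy Extractors: How to Generate Strong Keys from Biometrics and Other Noisy Data.'' SIAM Journal on Computing, Vol. 38, 2008.

\bibitem{FRS} B. Fuller, L. Reyzin and A. Smith, ``When are Fuzzy Extractors Possible?'' Proceedings of ASIACRYPT, 2016. Full version: Cryptology ePrint Archive 2014/961.

\bibitem{FP} B. Fuller and L. Peng, ``Continuous-Source Fuzzy Extractors: Source Uncertainty and Security.'' Cryptology ePrint Archive 2018/461; Proceedings of ISIT, 2019.

\bibitem{CFPRS} R. Canetti, B. Fuller, O. Paneth, L. Reyzin and A. Smith, ``Reusable Fuzzy Extractors for Low-Entropy Distributions.'' Journal of Cryptology, Vol. 34, 2021.

\bibitem{BCKP} N. Bitansky, R. Canetti, Y. T. Kalai and O. Paneth, ``On Virtual Grey Box Obfuscation for General Circuits.'' Proceedings of CRYPTO, 2014.

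\bibitem{fPAKE} P.-A. Dupont, J. Hesse, D. Pointcheval, L. Reyzin and S. Yakoubov, ``Fuzzy Password-Authenticated Key Exchange.'' Proceedings of EUROCRYPT, 2018.

\bibitem{Maurer} U. Maurer, ``Secret Key Agreement by Public Discussion from Common Information.'' IEEE Transactions on Information Theory, Vol. 39, 1993.

\bibitem{LLB} C. Ling, L. Luzzi and M. Bloch, ``Secret Key Generation from Gaussian Sources Using Lattice Hashing.'' arXiv:1306.5299, 2013.

\bibitem{KR} B. Kanukurthi and L. Reyzin, ``Key Agreement from Close Secrets over Unsecured Channels.'' Proceedings of EUROCRYPT, 2009.

\bibitem{KGR} B. Kraus, N. Gisin and R. Renner, ``Lower and Upper Bounds on the Secret-Key Rate for Quantum Key Distribution Protocols Using One-Way Classical Communication.'' Physical Review Letters, Vol. 95, 2005.

\bibitem{BR} P. Boufounos and S. Rane, ``Secure Binary Embeddings for Privacy Preserving Nearest Neighbors.'' Proceedings of WIFS, 2011.

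\bibitem{Justesen} J. Justesen, ``A Class of Constructive Asymptotically Good Algebraic Codes.'' IEEE Transactions on Information Theory, Vol. 18, 1972.

\bibitem{HR} T. Holenstein and R. Renner, ``One-Way Secret-Key Agreement and Applications to Circuit Polarization and Immunization of Public-Key Encryption.'' Proceedings of CRYPTO, 2005.

\bibitem{GA} A. Gohari and V. Anantharam, ``Information-Theoretic Key Agreement of Multiple Terminals, Part I.'' IEEE Transactions on Information Theory, Vol. 56, 2010.

\bibitem{RW} R. Renner and S. Wolf, ``Unconditional Authenticity and Privacy from an Arbitrarily Weak Secret.'' Proceedings of CRYPTO, 2003.

\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. Levin and M. Luby, ``A Pseudorandom Generator from any One-way Function.'' SIAM Journal on Computing, Vol. 28, 1999.

\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of Two Noisy Channels.'' Topics in Information Theory, North-Holland, 1977.
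\end{thebibliography}
\end{document}
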